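# Energy jets and generic instability of a convex Wasserstein gradient flow with an energy constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We test the long-time theory of constrained Langevin dynamics in [1] on the constraint $\int|x|^2d\mu=M$ in $\mathbb R^d$. The confinement is $\alpha^{-1}(1+|x|^2)^{\alpha/2}+\kappa|x|^2/2$ with $0<\alpha<2$, so the free energy can be made arbitrarily strongly convex. For $M$ above an explicit value $M_c$, and for compactly supported data of finite entropy, we describe the solution up to $o(1)$ in $\mathcal W_2$. The excess energy $M-M_c$ escapes with a universal radial profile, but its direction is inherited from the outer edge of the initial datum. If the support has a single farthest point, the excess forms a jet in that direction. For Baire-generic smooth data supported in a fixed ball, the solution returns arbitrarily close to every angular profile, and the squared distance between two solutions oscillates forever between $0$ and $2(M-M_c)$. The excess free energy is asymptotic to $(M-M_c)/(\alpha(2-\alpha)t)$, and no empirical measure of $n$ points can follow the flow beyond times of order $n^{1-\alpha/2}$.

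## Introduction

Our starting point is the paper [1] of Aboubacrine Assadek. It considers the gradient flow of $\mathcal E=H+\sigma^2\mathbf H[\cdot|dx]$ on $\mathcal C_M=\{\mu\in\mathcal P_2(\mathbb R^d):E(\mu)=M\}$:
$$\partial_t\mu_t=\nabla\cdot\Big(\mu_t\nabla\frac{\delta}{\delta m}(H+\lambda_tE)(\mu_t,\cdot)+\sigma^2\nabla\mu_t\Big),\tag{0.1}$$
where the multiplier $\lambda_t$ keeps $E(\mu_t)$ equal to $M$. Exponential convergence is stated there when $\mathcal E$ is strongly convex and $\mathcal C_M$ is geodesically convex. Contraction and time-uniform propagation of chaos are stated when $\mathcal D_mE$ is bounded and the dissipativity of $H$ dominates the other constants. Quadratic constraints, which have neither geodesically convex level sets nor bounded derivative in general, are among the proposed applications [1, Section 5]. We ask how much of the theory survives for them.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and take $\sigma=1$,
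$$U(x)=\frac{\langle x\rangle^\alpha}{\alpha},\qquad H(\mu)=\int\Big(U+\frac\kappa2|x|^2\Big)d\mu,\qquad E(\mu)=\int|x|^2d\mu.\tag{0.2}$$
Then $\mathcal C_M$ is a sphere of Wasserstein space. With $\beta_t=-(\kappa+2\lambda_t)$, the formula for the multiplier [1, Theorem 4.1] turns (0.1) into the equation for the law $\mu_t$ of
$$dX_t=(\beta_tX_t-\nabla U(X_t))\,dt+\sqrt2\,dB_t,\qquad \beta_t=\frac{\mathbb E[X_t\cdot\nabla U(X_t)]-d}{M}.\tag{0.3}$$

The known results on such spheres are favourable. Carlen and Gangbo [5] showed that the entropy is strongly convex for the intrinsic geometry when mean and variance are fixed, and Chaintron and Lacker [9] extended this to other submanifolds. For a first-moment constraint, convergence rates are given in [14].

The work closest to ours comes from coarsening theory and concerns the half-line. Loss of a conserved quantity at infinity is classical for the Becker–Döring equations [3]. Conlon and Schlichting [12] proved it for a nonlocal Fokker–Planck equation related to (0.3), with convergence rates in the subcritical case only. Without noise and far from the origin, $|X_t|^{2-\alpha}$ follows the linear growth law of Carr and Penrose [6], whose asymptotics are tied to extreme value theory. Meerson [17] and Velázquez [20] argued formally that diffusion selects one self-similar profile through the tail that it creates. After [11], Conlon and Dabkowski [10] proved this for the diffusive Carr–Penrose model with compactly supported data. Our radial profile is the counterpart of theirs, and this selection mechanism is not ours.

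The main new point is that, in $\mathbb R^d$, diffusion selects only the radial profile. The angular profile keeps a permanent and unstable memory of the initial datum. To our knowledge this has not been observed before, and the exact decay of the free energy is also new.

### Main contributions

For the model (0.2), with supercritical energy and compactly supported data of finite entropy, we prove the following.

- **(C1)** We find the asymptotic form of $\mu_t$ in $\mathcal W_2$, including the direction of the escaping energy: see Theorem 1.1.
- **(C2)** We show that every angular law occurs. For generic smooth data in a ball, solutions wander among all of them and contraction fails by the largest possible amount: see Theorem 1.2.
- **(C3)** We show that the free energy decays like $1/t$ and compute the constant: see Theorem 1.3.
- **(C4)** We find the sharp time horizon for approximation by $n$ equally weighted particles: see Theorem 1.4.

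### Plan of the paper

Section 1 states the assumptions and theorems. Section 2 treats well-posedness and stationary states. Section 3 analyses the rare trajectories that carry the excess energy, and Section 4 gives two entropy estimates. Examples are in Section 5, and the main theorems are proved in Section 6.

## 1. Assumptions and main theorems

Let $\pi(dx)=\mathcal Z^{-1}e^{-U}dx$, and set
$$M_c=\int|x|^2d\pi,\qquad m=M-M_c,\qquad\gamma=2-\alpha,\qquad q=2/\gamma>1.$$
We write $\hat x=x/|x|$, and $\mathbb E[F;\mathcal A]$ for $\mathbb E[F1_{\mathcal A}]$. Positive constants $c,C$ may depend on $d,\alpha,M,\mu_0$.

### Assumptions

**Assumption 1.1 (Supercritical energy).** The functionals are given by (0.2), with $d\ge1$, $0<\alpha<2$, $\kappa\ge0$, and $M>M_c$.

**Assumption 1.2 (Initial datum).** The measure $\mu_0\in\mathcal C_M$ has compact support and finite entropy.

**Remark 1.1.** Since $\|\nabla^2U(x)\|\le\langle x\rangle^{-\gamma}\le1$, the free energy is $(\kappa-1)$-geodesically convex on $\mathcal P_2(\mathbb R^d)$. The flow (0.3) does not depend on $\kappa$. The constraint is nondegenerate, as $\int|\mathcal D_mE|^2d\mu=4M$, and the multiplier is bounded and Lipschitz on $\mathcal C_M$. However, $\mathcal C_M$ is not geodesically convex and $\mathcal D_mE$ is unbounded. The results below therefore limit possible extensions of [1, Theorems 1.3, 1.5, 1.7], without contradicting them.

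### Asymptotic profile and instability

Let $\chi>0$ satisfy $\mathbb P(\chi>r)=e^{-r^\gamma}$, so that $\mathbb E\chi^k=\Gamma(1+k/\gamma)$. Put
$$L_t=\Big(\frac{\gamma^2t}2\Big)^{1/\gamma},\qquad p_t=\frac{m}{\Gamma(1+q)L_t^2}.$$
For a probability measure $\varsigma$ on $\mathbb S^{d-1}$ and large $t$, define
$$\Pi_t[\varsigma]=(1-p_t)\,\pi+p_t\,\mathrm{Law}(L_t\chi\Theta),$$
where $\Theta\sim\varsigma$ is independent of $\chi$. The second term has vanishing mass and energy exactly $m$.

Let $R_0$ be the largest value of $|x|$ on the support of $\mu_0$. For $0\le r<R_0$, let $\varsigma^r$ be the law of $\hat X_0$ given $|X_0|>r$. We say that $\mu_0$ has *edge law* $\varsigma$ if $\varsigma^r\to\varsigma$ weakly as $r\uparrow R_0$.

**Theorem 1.1 (Profile and memory of the edge).** *Under Assumptions 1.1 and 1.2, there are probability measures $\omega_t$ on $[0,R_0)$, converging weakly to $\delta_{R_0}$, such that*
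$$\mathcal W_2(\mu_t,\Pi_t[\varsigma_t])\to0,\qquad\text{where }\ \varsigma_t=\int\varsigma^r\,\omega_t(dr).$$
*In particular, if $\mu_0$ has edge law $\varsigma$, then $\mathcal W_2(\mu_t,\Pi_t[\varsigma])\to0$.*

Fix $R>\sqrt M$. Let $\mathcal D$ be the set of smooth probability densities on $\mathbb R^d$ that belong to $\mathcal C_M$ and vanish outside the closed ball of radius $R$. With the $C^\infty$ topology, $\mathcal D$ is completely metrizable.

**Theorem 1.2 (Generic wandering and maximal instability).** *Under Assumption 1.1, the following hold.*

1. *For every $\varsigma$, the data for which $\mathcal W_2(\mu_t,\Pi_t[\varsigma])\to0$ are dense in $\mathcal D$.*
2. *For all $\mu_0$ in a residual subset of $\mathcal D$, we have $\liminf_{t\to\infty}\mathcal W_2(\mu_t,\Pi_t[\varsigma])=0$ simultaneously for every $\varsigma$.*
3. *Any two solutions starting in $\mathcal D$ satisfy $\limsup_{t\to\infty}\mathcal W_2^2(\mu_t,\nu_t)\le2m$. For all $(\mu_0,\nu_0)$ in a residual subset of $\mathcal D\times\mathcal D$,*
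$$\liminf_{t\to\infty}\mathcal W_2^2(\mu_t,\nu_t)=0,\qquad\limsup_{t\to\infty}\mathcal W_2^2(\mu_t,\nu_t)=2m.$$

### Free energy

**Theorem 1.3 (Exact decay).** *Under Assumptions 1.1 and 1.2, the infimum of $\mathcal E$ on $\mathcal C_M$ is not attained, and*
$$\lim_{t\to\infty}t\Big(\mathcal E(\mu_t)-\inf_{\mathcal C_M}\mathcal E\Big)=\frac{M-M_c}{\alpha(2-\alpha)}.$$
*Moreover, $\mathbf H[\mu_t|\pi]\to0$, and for some real constant $c_0$,*
$$\int_0^t\beta_u\,du=\frac1\gamma\log t+\frac\alpha{2\gamma}\log\log t+c_0+o(1).\tag{1.1}$$

**Remark 1.2.** Let $\mathcal I$ be the constrained Fisher information of [1]. No inequality $\mathcal I\ge c(\mathcal E-\inf_{\mathcal C_M}\mathcal E)^a$ with $a<2$ can hold on $\mathcal C_M$, since it would force decay $o(1/t)$. The case $a=1$ is the constrained log-Sobolev inequality. Also, all these solutions converge to $\pi$ in total variation. The instability concerns $\mathcal W_2$, which is the metric of the gradient flow.

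### Particle approximation

For $\mathbf x\in(\mathbb R^d)^n$, let $\mu_{\mathbf x}=n^{-1}\sum_i\delta_{x_i}$ and $\Delta_n(t)=\inf_{\mathbf x}\mathcal W_2^2(\mu_{\mathbf x},\mu_t)$.

**Theorem 1.4 (Sharp horizon).** *Under Assumptions 1.1 and 1.2, $\liminf_{t\to\infty}\Delta_n(t)\ge m$ for every $n$. As $n\to\infty$,*
$$\Delta_n(t_n)\to\begin{cases}0&\text{if }t_n/n^{1-\alpha/2}\to0,\\ m&\text{if }t_n/n^{1-\alpha/2}\to\infty.\end{cases}$$

Thus no system of $n$ equally weighted particles, whatever its dynamics, approximates this flow in $\mathcal W_2$ uniformly in time. We make no claim about the long-time behaviour for $M\le M_c$ or for data with unbounded support.

## 2. Well-posedness and stationary states

Write $x\cdot\nabla U(x)=g(|x|^2)$, where $g(v)=v(1+v)^{-\gamma/2}$. Then
$$\tfrac\alpha2(1+v)^{-\gamma/2}\le g'(v)\le1.\tag{2.1}$$

**Proposition 2.1 (Well-posedness).** *For $\mu_0\in\mathcal C_M$, equation (0.3) has a unique solution with continuous second moment. It satisfies $\mu_t\in\mathcal C_M$ and $-d/M\le\beta_t\le1$. Two such solutions satisfy $\mathcal W_2(\mu_t,\nu_t)\le e^{Ct}\mathcal W_2(\mu_0,\nu_0)$.*

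*Proof.* By (2.1), $\beta$ is a $\mathcal W_2$-Lipschitz function of the law on sets of bounded second moment. Replace $\beta$ by $\min(\beta,1)$. Second moments are then bounded on bounded time intervals, and Picard iteration gives a unique global solution. While $E(\mu_t)<M+d$ the truncation is inactive, and Itô's formula gives
$$\frac d{dt}(E(\mu_t)-M)=2\beta_t(E(\mu_t)-M).$$
Hence $E(\mu_t)=M$ for all $t$. Synchronous coupling and Gronwall's lemma give the last bound. ∎

**Proposition 2.2 (Stationary states).** *There is one stationary state in $\mathcal C_M$ if $0<M\le M_c$, and none if $M>M_c$.*

*Proof.* A stationary state is invariant for a nondegenerate gradient diffusion with constant $\beta$. It is therefore proportional to $e^{-U+\beta|x|^2/2}$, which is integrable exactly when $\beta\le0$. Its second moment increases strictly from $0$ to $M_c$ as $\beta$ runs through $(-\infty,0]$. When that moment equals $M$, integration by parts gives the formula for $\beta$ in (0.3). ∎

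## 3. Escape of the excess energy

Assumptions 1.1 and 1.2 are in force from now on. The function $\beta$ is deterministic, so we may treat (0.3) as an ordinary stochastic differential equation.

### A priori bounds

The process $v_t=|X_t|^2$ solves
$$dv_t=2(d-g(v_t)+\beta_tv_t)\,dt+2\sqrt{2v_t}\,dW_t\tag{3.1}$$
for a real Brownian motion $W$. Let $\tilde v$ solve (3.1) with $\beta=0$ and the same $W$, starting independently from the law of $|x|^2$ under $\pi$. This process exists by the Yamada–Watanabe theorem [18, Chapter IX]. It is stationary, with $\mathbb E\tilde v_t=M_c$ and $\mathbb Eg(\tilde v_t)=d$. Put
$$w=v-\tilde v,\qquad j_t=\mathbb E\,(g(\tilde v_t)-g(v_t))^+.$$

**Lemma 3.1 (Comparison with equilibrium).** *We have $\int_0^\infty j_t\,dt<\infty$, $\mathbb Ew_t^+\ge m$, $\mathbb Ew_t^+\to m$, and*
$$M\beta_t\ge\tfrac\alpha2\,\mathbb E\big[w_t^+(1+v_t)^{-\gamma/2}\big]-j_t.\tag{3.2}$$

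*Proof.* Since $M\beta=\mathbb E(g(v)-g(\tilde v))$, inequality (3.2) follows from (2.1). In particular $\beta^-\le j/M$.

The quadratic variation of $w$ grows at rate at most $8|w|$, so the local time of $-w$ at zero vanishes [18, Section IX.3]. Tanaka's formula gives
$$\frac d{dt}\mathbb Ew^-=-2j-2\beta\,\mathbb E[v;v<\tilde v]\le-2j+2M_c\beta^-\le-\frac{2m}Mj.$$
Thus $j$ is integrable and $\mathbb Ew^-$ is nonincreasing. By Cauchy–Schwarz, $w^-\le\tilde v$ and (2.1),
$$(\mathbb Ew^-)^2\le\mathbb E[w^-(1+\tilde v)^{-\gamma/2}]\ \mathbb E[\tilde v(1+\tilde v)^{\gamma/2}]\le Cj.$$
Hence $\mathbb Ew^-\to0$. Finally, $\mathbb Ew^+=m+\mathbb Ew^-$. ∎

We now remove the dilation. Define
$$A_t=e^{\int_0^t\beta_udu},\qquad s_t=\int_0^tA_u^{-2}du,\qquad Q_t=\gamma\int_0^tA_u^{-\gamma}du,\qquad\xi_t=\sqrt2\int_0^tA_u^{-1}dB_u.$$
In the clock $s$, the process $\xi$ is $\sqrt2$ times a Brownian motion. The process $Y_t=X_t/A_t$ solves
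$$Y_t=X_0+\xi_t-\int_0^t\langle A_uY_u\rangle^{-\gamma}Y_u\,du.\tag{3.3}$$
With $k_t=\int_0^t\langle X_u\rangle^{-\gamma}du$, variation of constants gives
$$Y_t=e^{-k_t}(X_0+\xi_t)+\int_0^t(\xi_t-\xi_u)e^{k_u-k_t}dk_u.$$
The weights have total mass one. Therefore, for every continuous driving path,
$$|Y_t|\le R_0+\sup_{u\le t}|\xi_t-\xi_u|.\tag{3.4}$$

**Lemma 3.2 (The total noise is finite).** *We have $S:=s_\infty<\infty$ and*
$$A_t^2\ge\frac{c(1+t)^q}{\log(2+t)},\qquad Q_t\le C\log^2(2+t).$$

*Proof.* Put $D_t=A_t^2(1+s_t)$. Then $\dot D=2\beta D+1$, and $D\ge c$ because $\beta^-$ is integrable. By (3.4) and Brownian scaling, $v_t/D_t$ has an exponential tail, uniformly in $t$. So, for a large constant $K$,
$$\mathbb E[v_t;\ v_t>KD_t\log(2+D_t)]\le m/2.$$
Since $w^+\le v$ and $\mathbb Ew^+\ge m$, inequality (3.2) gives
$$\beta+j/M\ge c\,(D\log(2+D))^{-\gamma/2}.$$
The function $\tilde D_t=D_t\exp(\frac2M\int_0^tj)$ is comparable to $D_t$ and satisfies $\dot{\tilde D}\ge2(\beta+j/M)\tilde D$. Hence
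$$\frac d{dt}\big(\tilde D\log(2+\tilde D)\big)^{\gamma/2}\ge c,$$
and $D_t\ge c(1+t)^q/\log(2+t)$. Now $\frac d{dt}\log(1+s_t)=1/D_t$ is integrable, so $S<\infty$. The bounds on $A$ and $Q$ follow. ∎

**Lemma 3.3 (Late motion).** *Let $\varepsilon>0$ be small and $T\ge0$. Suppose that $A_u^{-1}\le\varepsilon^2$ and $|\xi_u-\xi_T|\le\varepsilon^2$ for all $u\ge T$. Then, for $t\ge T$, the vector $Z_t=Y_t-\xi_t+\xi_T$ satisfies*
$$\big||Z_t|^\gamma-(|Y_T|^\gamma+Q_T-Q_t)^+\big|\le C\varepsilon Q_t+\varepsilon^\gamma.$$
*If $|Z_t|>\varepsilon$, then also $|\hat Z_t-\hat Y_T|\le C\varepsilon Q_t|Z_t|^{-\gamma}$.*

*Proof.* While $|Z|\ge\varepsilon$, equation (3.3) gives
$$\dot Z=-A^{-\gamma}(A^{-2}+|Y|^2)^{-\gamma/2}Y=-A^{-\gamma}|Z|^{-\gamma}\big(Z+O(\varepsilon|Z|)\big).$$
Therefore
$$\frac d{dt}|Z|^\gamma=-(1+O(\varepsilon))\dot Q,\qquad\Big|\frac d{dt}\hat Z\Big|\le C\varepsilon|Z|^{-\gamma}\dot Q.$$
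So $|Z|$ decreases until it reaches $[0,\varepsilon]$, and then stays in that interval. If $|Z_t|>\varepsilon$, integration gives both claims. Otherwise, both terms in the first claim lie in $[0,\varepsilon^\gamma+C\varepsilon Q_t]$. ∎

It follows that $Q_\infty=\infty$. Indeed, fix a small $\varepsilon$ and a large $T$. The condition on $\xi$ has positive probability and is independent of $Y_T$, which has unbounded support by Girsanov's theorem. If $Q_\infty$ were finite, then with positive probability $|Y_t|\ge1$ for all $t\ge T$. This contradicts $\mathbb E|Y_t|^2=M/A_t^2\to0$.

### Rare trajectories

By Lemma 3.3, a trajectory is still far out at time $t$ only if it was pushed early on to distance about $Q_t^{1/\gamma}$. For a large parameter $y$, set $T=\exp(\log^2y)$. By Lemma 3.2,
$$Q_T\le C\log^4y,\qquad \sup_{u\ge T}A_u^{-1}+(S-s_T)=O(y^{-k})\quad\text{for every }k.\tag{3.5}$$
Define
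$$\Lambda=(|Y_T|^\gamma+Q_T)^{1/\gamma},\qquad h(y)=\frac{y^\alpha}{2S\gamma},\qquad\zeta=h(y)(\Lambda^\gamma-y^\gamma),\qquad G(y)=\mathbb P(\zeta>0).$$

**Lemma 3.4 (Overshoot and direction).** *As $y\to\infty$, the following hold.*

1. *$\log G(y)\sim-y^2/(4S)$.*
2. *For each $a\in\mathbb R$, uniformly over measurable $0\le f\le1$,*
$$\mathbb E[f(X_0);\zeta>a]=e^{-a}\,\mathbb E[f(X_0);\zeta>0]+o(G(y)).$$
*Also $\mathbb E(\zeta^+)^k=O(G(y))$ for each $k>0$.*
3. *Conditionally on $\zeta>0$, we have $|X_0|\to R_0$ and $\hat Y_T-\hat X_0\to0$ in probability.*

*Proof.* Decompose
$$\xi_u=\frac{s_u}S\rho\,\theta+b_u,\qquad\rho=|\xi_\infty|,\quad\theta=\hat\xi_\infty.$$
Here $b$ is a Brownian bridge in the clock $s$. The variables $X_0,\rho,\theta,b$ are independent, $\theta$ is uniform, and the law of $b$ is orthogonally invariant. Through (3.3), $\Lambda$ is a deterministic function of $(x,\rho,\theta,b)$, where $x=X_0$. It is unchanged when one orthogonal map is applied to $x$, $\theta$ and $b$.

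**Step 1: nearly straight paths.** Fix a small $\eta>0$, and let
$$\mathcal G=\{\|b\|_\infty<\eta y,\ y/2<\rho<2y\}.$$
We claim that on $\mathcal G$, for all $|x|\le R_0$ and $y\ge y_0(\eta)$,
$$|Y_T-\rho\theta|+|\Lambda-\rho|\le C\eta y,\qquad|\partial_\rho\Lambda-1|+|\nabla_x\Lambda-\theta|\le C\sqrt\eta,\tag{3.6}$$
with $C$ independent of $\eta$.

Define $u_0$ by $s_{u_0}=\sqrt\eta\,S$. Since $\beta\le1$, we have $u_0\le C\sqrt\eta$. On $[0,u_0]$, (3.4) gives $|Y|\le C\sqrt\eta\,y$, so the integral in (3.3) is at most $C\eta y$.

After $u_0$, the straight part $s_u\rho\theta/S$ has norm at least $\sqrt\eta\,y/2$. As long as $u\le T$ and $|Y|$ has stayed above $\sqrt\eta\,y/4$,
$$\int_{u_0}^u\langle X\rangle^{-\gamma}\le\gamma^{-1}(\sqrt\eta\,y/4)^{-\gamma}Q_T=o(1).$$
Since $|Y|\le Cy$, this part of the integral in (3.3) is $o(y)$. Thus $|Y_u-s_u\rho\theta/S|\le C\eta y$, which keeps $|Y_u|$ strictly above $\sqrt\eta\,y/4$. By continuity, these estimates hold up to $T$. With (3.5), this proves the first half of (3.6). It also gives $\int_0^T\langle X\rangle^{-\gamma}\le C\sqrt\eta$.

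The Jacobian of the drift in (3.3) is $-\nabla^2U(X_u)$, of norm at most $\langle X_u\rangle^{-\gamma}$. Gronwall's lemma therefore gives
$$\partial_xY_T=\mathrm{Id}+O(\sqrt\eta),\qquad\partial_\rho Y_T=\theta+O(\sqrt\eta).$$
The gradient of $\Lambda$ with respect to $Y_T$ is $(|Y_T|/\Lambda)^{\gamma-1}\hat Y_T=\theta+O(\eta)$. This proves the second half.

**Step 2: other paths are negligible.** Let $\mathcal N=\{\Lambda>y-1\}$ and $\operatorname{osc}\xi=\sup_{u,u'}|\xi_u-\xi_{u'}|$. By (3.4) and (3.5), on $\mathcal N$ we have $\operatorname{osc}\xi\ge y'$ for a deterministic $y'\le y$ with $y'\sim y$.

We use Schilder's theorem [13, Theorem 5.2.3]. For a closed set $F$ of continuous paths on $[0,S]$ starting at $0$, it gives
$$\limsup_{z\to\infty}z^{-2}\log\mathbb P(\xi/z\in F)\le-\min_{\phi\in F}\tfrac14\int_0^S|\dot\phi|^2,$$
and the minimum is attained when finite. On $\{\operatorname{osc}\phi\ge1\}$, Cauchy–Schwarz shows that the minimum is $1/(4S)$. It is attained only by the paths $\phi(s)=s\theta/S$ with $|\theta|=1$.

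On $\mathcal N\setminus\mathcal G$, the path $\phi=\xi/y'$ has $\operatorname{osc}\phi\ge1$. In addition, either its bridge has norm at least $\eta$, or $|\phi(S)|\notin(2/3,2)$. These conditions define a closed set containing none of the minimizers. Hence, for some $c_\eta>0$ and large $y$,
$$\mathbb P(\mathcal N)\le e^{-(1+o(1))y^2/4S},\qquad\mathbb P(\mathcal N\setminus\mathcal G)\le e^{-(1+c_\eta)y^2/4S}.$$
On the other hand, (3.6) gives
$$G(y)\ge\mathbb P(\|b\|_\infty<\eta y)\ \mathbb P((1+C\eta)y<\rho<2y).$$
Since $\eta$ is arbitrary, assertion 1 follows.

We can now let $\eta=\eta(y)\to0$ so slowly that (3.6) still holds and $\mathbb P(\mathcal N\setminus\mathcal G)\le e^{-y}G(y)$. Call an event *negligible* if its probability is at most $e^{-y}G(y)$. Such an event contributes $o(G(y))$ to the expectation of any variable bounded by a polynomial in $y$ and $\operatorname{osc}\xi$. To see this, split according to whether $\operatorname{osc}\xi\le y^2$ and use the Gaussian tail of $\operatorname{osc}\xi$.

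**Step 3: integration in $\rho$.** For $\|b\|_\infty<\eta y$, (3.6) gives a unique $\rho_*=\rho_*(x,\theta,b)\in(y/2,2y)$ at which $\Lambda=y$. Uniformly in its arguments,
$$\rho_*\sim y,\qquad\rho_*(x,\theta,b)=\rho_*(0,\theta,b)-x\cdot\theta+o(1).\tag{3.7}$$
Moreover, $0<\partial_\rho\zeta\le Cy$ on $(y/2,2y)$, and $\partial_\rho\zeta\sim y/(2S)$ when $|\rho-\rho_*|\le1$. So on $\mathcal G$, the event $\zeta>a$ means $\rho>\rho_*+(2Sa+o(1))/y$. For large $y$, this event is also contained in $\mathcal N$.

The tail $\bar F(r)=\mathbb P(\rho>r)$ satisfies $-\bar F'(r)/\bar F(r)\sim r/(2S)$, and $\bar F(2y)=o(G(y))$. Define
$$\varphi(x,\theta)=\mathbb E\big[\bar F(\rho_*(x,\theta,b));\ \|b\|_\infty<\eta y\big],$$
the expectation being over $b$. Uniformly over $0\le f\le1$, we obtain
$$\mathbb E[f(X_0,\theta);\zeta>a]=(e^{-a}+o(1))\,\mathbb E[f(X_0,\theta)\varphi(X_0,\theta)]+o(G(y)).\tag{3.8}$$
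Taking $a=0$ and $f=1$ gives $\mathbb E\varphi\sim G(y)$, and the first part of assertion 2 follows. For the moments, use $\zeta^+\le Cy(\rho-\rho_*)^+$ on $\mathcal G$, together with $\bar F(\rho_*+r)\le e^{-cyr}\bar F(\rho_*)$ for $r\ge0$. The remaining event lies in $\mathcal N\setminus\mathcal G$ and is negligible.

Finally, (3.7) gives, uniformly,
$$\varphi(x,\theta)=\varphi(0,\theta)\exp\Big(\frac y{2S}\big(x\cdot\theta+o(1)\big)\Big).$$
By orthogonal invariance, $\varphi(0,\theta)$ does not depend on $\theta$. For each $\delta>0$, the event $X_0\cdot\theta>R_0-\delta/2$ has positive probability. So the event $X_0\cdot\theta\le R_0-\delta$ has vanishing relative weight in (3.8). Conditionally on $\zeta>0$, therefore, $X_0\cdot\theta\to R_0$ in probability. Since $\hat Y_T=\theta+o(1)$ on $\mathcal G$, assertion 3 follows. ∎

Set
$$y_t=Q_t^{1/\gamma},\qquad\ell_t=A_t\,h(y_t)^{-1/\gamma}.$$
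Both tend to infinity, by Lemma 3.2 and $Q_\infty=\infty$.

**Proposition 3.1 (The far field).** *For large $t$ there is a locally Lipschitz function $N_t>0$ with*
$$\log N_t\sim-\frac{y_t^2}{4S},\qquad\frac{\dot N_t}{N_t}=-(\gamma+o(1))\,\ell_t^{-\gamma}\quad\text{a.e.},\tag{3.9}$$
*such that, for fixed $r>0$ and $k\ge0$,*
$$\mathbb E\big[(|X_t|/\ell_t)^k;\ |X_t|>r\ell_t\big]\sim N_t\,\mathbb E[\chi^k;\chi>r].\tag{3.10}$$
*Conditionally on $|X_t|>r\ell_t$, we have $|X_0|\to R_0$ and $\hat X_t-\hat X_0\to0$ in probability. The conditional laws of $X_0$ for two fixed values of $r$ differ by $o(1)$ in total variation.*

*Proof.* Take $y=y_t$ and $\varepsilon=y^{-K}$, with $K$ large and fixed. By (3.5), outside an event of probability at most $e^{-y^3}$, Lemma 3.3 applies and $\operatorname{osc}\xi\le y^2$. The exceptional event is negligible. Off it, uniformly over $t'$ with $|y_{t'}-y|\le1$,
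$$h(y)|Y_{t'}|^\gamma=\big(\zeta-h(y)(Q_{t'}-Q_t)\big)^++o(1).\tag{3.11}$$
Here $t'>T$ because $Q_{t'}>Q_T$. Lemma 3.3 also gives $\hat X_t=\hat Y_T+o(1)$ when $|X_t|>r\ell_t$.

For $t'=t$, the left side of (3.11) is $(|X_t|/\ell_t)^\gamma$. The limit in Lemma 3.4(2) is locally uniform in $a$, by monotonicity, and the moment bounds there give uniform integrability. So Lemma 3.4 yields all the probabilistic assertions, with $G(y_t)$ in place of $N_t$.

It remains to regularize $G$, which we do by the averaging usual in regular variation. Let $y_{t'}^2=y^2+4Sa$ with $|a|\le1$. Then $h(y)(Q_{t'}-Q_t)=a+o(1)$ and $h(y_{t'})\sim h(y)$. By (3.11),
$$\mathbb P(|X_{t'}|>\ell_{t'})\sim e^{-1-a}G(y).$$
By what we have just proved, the same probability is asymptotic to $e^{-1}G(y_{t'})$. Hence $G(y_{t'})/G(y)\to e^{-a}$, uniformly in $|a|\le1$. Define
$$\log N_t=\int_{-1/2}^{1/2}\log G\Big(\sqrt{y_t^2+4Sa}\Big)\,da.$$
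Then $N_t\sim G(y_t)$. The derivative of $\log N_t$ with respect to $\tau_t=y_t^2/(4S)$ is $-1+o(1)$ almost everywhere. Finally, $\dot y_t=y_t^{1-\gamma}A_t^{-\gamma}$ gives $\dot\tau_t=\gamma\ell_t^{-\gamma}$. ∎

### Energy balance

We now show that the far field carries all the excess energy. The idea is that any excess left at smaller scales would make $\beta$ large, and this would rapidly inflate the far field.

**Proposition 3.2 (Identification of the scales).** *We have $\ell_t\sim L_t$ and $N_t\sim p_t$.*

*Proof.* Put $\mathcal T_t=\Gamma(1+q)N_t\ell_t^2$. For fixed $r>0$, let $\mathcal S=\{|X_t|>r\ell_t\}$. By (3.10),
$$\mathbb E[v_t;\mathcal S]\sim\vartheta(r)\,\mathcal T_t,\qquad\vartheta(r)=\frac{\mathbb E[\chi^2;\chi>r]}{\mathbb E\chi^2}<1.$$
Since $\mathbb P(\mathcal S)\to0$ and $\tilde v$ is stationary, Lemma 3.1 gives
$$\mathbb E[v_t;\mathcal S]\le\mathbb Ew_t^++\mathbb E[\tilde v_t;\mathcal S]\to m.$$
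Letting $r\downarrow0$, we get $\limsup\mathcal T_t\le m$.

Now fix $\delta\in(0,m)$. If $t$ is large and $\mathcal T_t\le m-\delta$, then $\mathbb E[w_t^+;\mathcal S^c]\ge\delta$. On $\mathcal S^c$ we have $1+v_t\le2r^2\ell_t^2$, so (3.2) gives
$$\beta_t\ge\frac{\alpha\delta}{4M}(r\ell_t)^{-\gamma}-\frac{j_t}M.$$
Since $\frac d{dt}\log h(y_t)=\alpha\dot\tau_t/(2\tau_t)=o(\ell_t^{-\gamma})$, (3.9) gives
$$\frac d{dt}\log\mathcal T_t=2\beta_t-(\gamma+o(1))\ell_t^{-\gamma}.$$
Choose $r$ small, depending on $\delta$. Then, for almost every large $t$ with $\mathcal T_t\le m-\delta$,
$$\frac d{dt}\log\mathcal T_t\ge\ell_t^{-\gamma}-\frac{2j_t}M.$$
Now $\int^\infty\ell_t^{-\gamma}dt=\infty$, because $\tau_t\to\infty$, while $j$ is integrable. So $\mathcal T$ exceeds $m-\delta$ at arbitrarily large times $t_0$. After such a time, it stays above $(m-\delta)\exp(-\frac2M\int_{t_0}^\infty j)$. Hence $\mathcal T_t\to m$.

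Consequently $P_t=\big(m/(\Gamma(1+q)N_t)\big)^{1/q}$ is asymptotic to $\ell_t^\gamma$. By (3.9), $\dot P_t=\gamma/q+o(1)=\gamma^2/2+o(1)$ almost everywhere. Integration proves both claims. ∎

## 4. Constrained mean-field entropy

Write $\mathbf I[\mu|\pi]=\int|\nabla\log\frac{d\mu}{d\pi}|^2d\mu$. On $\mathcal C_M$,
$$\mathcal E(\mu)=\mathbf H[\mu|\pi]+\kappa M/2-\log\mathcal Z.\tag{4.1}$$

**Proposition 4.1 (Entropy production).** *The function $\mathsf H_t=\mathbf H[\mu_t|\pi]$ is locally absolutely continuous, and*
$$-\dot{\mathsf H}_t=\mathbf I[\mu_t|\pi]-M\beta_t^2\ge0\quad\text{a.e.}$$

*Proof.* This is [1, Proposition 4.2] for our model. The initial entropy is finite and the drift has linear growth. So the Fisher information is locally integrable in time [4, Section 7.4], and the chain rule [2, Section 10.1.2] applies. It gives
$$\dot{\mathsf H}_t=-\mathbf I[\mu_t|\pi]+\beta_t\int x\cdot\nabla\log\frac{d\mu_t}{d\pi}\,d\mu_t.$$
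The last integral equals $M\beta_t$ by integration by parts. Cauchy–Schwarz gives the sign. ∎

The next estimate rests on a weighted log-Sobolev inequality of the kind studied in [7] and used for subcritical relaxation in [12].

**Proposition 4.2 (Truncated log-Sobolev inequality).** *For $R\ge1$ and $\mu\in\mathcal P_2(\mathbb R^d)$,*
$$\mathbf H[\mu|\pi]\le CR^\gamma\,\mathbf I[\mu|\pi]+\big(1+CR^{-\min(\alpha,\gamma)}\big)\int_{|x|>R}U\,d\mu.$$

*Proof.* Let $z\mapsto\psi(|z|)\hat z$ be the increasing radial map that sends the standard Gaussian measure to $\pi$. Near zero, $\psi'(r)$ and $\psi(r)/r$ are bounded. At infinity, comparison of the radial tails and their hazard rates gives $\psi^\alpha/\alpha\sim r^2/2$ and $\psi'\sim r\psi^{1-\alpha}$. So the Jacobian has norm at most $C(1+\psi)^{\gamma/2}$. The Gaussian log-Sobolev inequality [15] then implies
$$\operatorname{Ent}_\pi(\phi^2)\le C\int\langle x\rangle^\gamma|\nabla\phi|^2d\pi.\tag{4.2}$$

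Assume $\mathbf I=\mathbf I[\mu|\pi]<\infty$, and put $f=d\mu/d\pi$ and $p=\mu(|x|>R)$. Choose smooth functions with $c_1^2+c_2^2=1$ and $|\nabla c_i|\le C/R$, where $c_1=1$ for $|x|\le R$ and $c_1=0$ for $|x|\ge2R$. With $f_i=c_i^2f$,
$$\mathbf H[\mu|\pi]\le\int f_1\log f_1\,d\pi+\int f_2\log f_2\,d\pi+p\log2.$$
Since $\int f_1d\pi\le1$, (4.2) bounds the first integral by $CR^\gamma\mathbf I+Cp$.

For the second, let $\phi^2$ be the Lebesgue density of $f_2\pi$. The Euclidean log-Sobolev inequality [16, Theorem 8.14] gives $\int\phi^2\log\phi^2\le\int|\nabla\phi|^2$, because $\int\phi^2\le1$. Hence
$$\int f_2\log f_2\,d\pi\le\int_{|x|>R}U\,d\mu+C\Big(\mathbf I+p+\int_{|x|>R}|\nabla U|^2d\mu\Big).$$
On $\{|x|>R\}$ we have $|\nabla U|^2\le2R^{-\gamma}U$ and $1\le2R^{-\alpha}U$, which completes the proof. ∎

## 5. Examples and applications

**Example 5.1 (A jet).** Suppose that the support of $\mu_0$ has a unique point $x_*$ farthest from the origin. The edge law is then $\delta_{\hat x_*}$, so all the excess energy leaves along the ray through $x_*$. This holds however little mass lies near $x_*$, although the equation is rotationally invariant. A radial datum, by contrast, produces an isotropic cloud.

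**Example 5.2 (Boundary trace).** Suppose that $\mu_0$ is supported in a closed ball centred at the origin, with a density that is continuous on that ball and not identically zero on its boundary. The edge law is then the normalized boundary trace. The angular distribution of the energy at infinite time thus reproduces the boundary values of the initial density.

**Example 5.3 (Variance constraint).** For even $\mu_0$, the mean stays zero. Then (0.3) also solves (0.1) for the two-body constraint $E(\mu)=\frac12\iint|x-x'|^2d\mu\,d\mu$ of [1, Example 5.2]. For $\alpha=1$, a mass asymptotic to $2m/t^2$ escapes, its distance to the origin is asymptotically exponential with mean $t/2$, and the excess free energy is asymptotic to $m/t$.

## 6. Proof of main theorems

We prove Theorem 1.3 first, because Theorem 1.1 uses it.

### Proof of Theorem 1.3

By (3.9) and Proposition 3.2, $y_t^2\sim4Sq\log t$. Therefore
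$$A_t=\ell_th(y_t)^{1/\gamma}\sim C\,t^{1/\gamma}(\log t)^{\alpha/(2\gamma)},$$
which is (1.1).

Put $c_*=m/(\alpha\gamma)$. Since $\mathbb E\chi^\alpha=\Gamma(q)$, we have $tp_tL_t^\alpha\,\mathbb E\chi^\alpha/\alpha=c_*$. So (3.10) gives, for each $r>0$,
$$t\,\mathbb E[U(X_t);|X_t|>r\ell_t]\to c_*\,\frac{\mathbb E[\chi^\alpha;\chi>r]}{\mathbb E\chi^\alpha}.\tag{6.1}$$

**Lower bound.** Fix $a\in(0,1)$ and take $\phi=aU1_{\{|x|>r\ell_t\}}$ in the entropy inequality
$$\mathsf H_t\ge\int\phi\,d\mu_t-\log\int e^\phi d\pi.$$
The logarithm is at most $\int_{|x|>r\ell_t}e^{aU}d\pi=o(1/t)$. Using (6.1) and letting $r\downarrow0$ and $a\uparrow1$, we get $\liminf t\mathsf H_t\ge c_*$.

**Upper bound.** Fix $a\in[1/2,1)$. By (1.1) and the integrability of $\beta^-$, we have $\int_{at}^t|\beta|\le C$ for large $t$. Also $\int_{at}^t(-\dot{\mathsf H})\le\mathsf H_{at}$. By Markov's inequality and Proposition 4.1, there is $u\in[at,t]$ with
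$$\mathbf I[\mu_u|\pi]\le C_a\big(\mathsf H_{at}/t+1/t^2\big).$$
Apply Proposition 4.2 to $\mu_u$ with $R=r\ell_u$, so that $R^\gamma\le Cr^\gamma t$. Since $\mathsf H_t\le\mathsf H_u$, (6.1) shows that $K(t)=t\mathsf H_t$ satisfies
$$K(t)\le C_ar^\gamma\big(K(at)+1\big)+c_*/a+o(1),$$
with $C_a$ independent of $r$. Take $r$ with $C_ar^\gamma\le1/2$. As $K$ is locally bounded, iteration shows that it is bounded. Now take the upper limit in $t$, let $r\downarrow0$, and then let $a\uparrow1$. This gives $\limsup K\le c_*$.

In particular, $\inf_{\mathcal C_M}\mathbf H[\cdot|\pi]=0$. The infimum is not attained, because $\pi\notin\mathcal C_M$. Formula (4.1) concludes the proof. ∎

### Proof of Theorem 1.1

Let $\varsigma_t$ be the law of $\hat X_0$ given $|X_t|>\ell_t$. By Propositions 3.1 and 3.2, we can choose $r_t\downarrow0$ so slowly that the event $\mathcal S_t=\{|X_t|>r_t\ell_t\}$ satisfies
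$$p_t':=\mathbb P(\mathcal S_t)\sim p_t,\qquad\mathbb E[|X_t|^2;\mathcal S_t]\to m.\tag{6.2}$$

Consider a sequence of times along which $\varsigma_t\to\varsigma$. By Proposition 3.1, for each $r>0$ and each continuous $\phi$ on the sphere,
$$\frac1{p_t'}\mathbb E[\phi(\hat X_t);|X_t|>r\ell_t]\to e^{-r^\gamma}\int\phi\,d\varsigma.$$
So the law of $X_t/L_t$ given $\mathcal S_t$ converges weakly to that of $\chi\Theta$, with $\Theta\sim\varsigma$. The second moments converge by (6.2), so the convergence holds in $\mathcal W_2$.

By Theorem 1.3 and Pinsker's inequality, the law of $X_t$ given $\mathcal S_t^c$ converges weakly to $\pi$. Its second moment tends to $M-m=M_c$, so this convergence also holds in $\mathcal W_2$.

Couple the two parts separately. Since $p_t'L_t^2$ is bounded, the total squared cost tends to zero. Changing the weight from $p_t'$ to $p_t$ costs $O(|p_t'-p_t|L_t^2)=o(1)$. Moreover,
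$$\mathcal W_2^2(\Pi_t[\varsigma],\Pi_t[\varsigma'])\le m\,\mathcal W_2^2(\varsigma,\varsigma').\tag{6.3}$$
The set of probability measures on the sphere is compact, so we conclude that $\mathcal W_2(\mu_t,\Pi_t[\varsigma_t])\to0$.

It remains to represent $\varsigma_t$. By (3.1) and the comparison theorem [18, Section IX.3],
$$\mathbb P(|X_t|>\ell_t\mid X_0)=\psi_t(|X_0|)$$
for a nondecreasing function $\psi_t$. Let $d\psi_t$ be its Stieltjes measure, with an atom $\psi_t(0+)$ at zero. Since $\mu_0$ charges no sphere,
$$\psi_t(|x|)=\int_{[0,R_0)}1_{\{r<|x|\}}\,d\psi_t(r)\qquad\text{for $\mu_0$-a.e. }x.$$
The law of $X_0$ given $|X_t|>\ell_t$ is therefore the mixture of the laws $\mu_0(\,\cdot\mid|x|>r)$, with mixing measure $\omega_t(dr)$ proportional to $\mu_0(|x|>r)\,d\psi_t(r)$.

Given $a<R_0$, choose $a'\in(a,R_0)$ with $\mu_0(a<|x|\le a')>0$. By Proposition 3.1,
$$\omega_t([0,a])\ \mu_0(a<|x|\le a')\le\mathbb P\big(|X_0|\le a'\ \big|\ |X_t|>\ell_t\big)\to0.$$
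Thus $\omega_t\to\delta_{R_0}$. If $\mu_0$ has edge law $\varsigma$, then $\varsigma_t\to\varsigma$, and (6.3) gives the last assertion. ∎

### Proof of Theorem 1.2

**Assertion 1.** Take smooth angular laws $\varsigma_i\to\varsigma$ and radii $r_i\uparrow R$. Let $\nu_i$ be a smooth probability density supported in $\{r_i<|x|<r_{i+1}\}$, with independent radius and angle, and with angular law $\varsigma_i$. For positive weights $a_i$ of sum one that decay fast enough, $\nu=\sum_ia_i\nu_i$ is smooth. Its support reaches the radius $R$, and it has edge law $\varsigma$.

Given an element of $\mathcal D$, dilate it by the factor $1-\varepsilon$ and mix it with $\nu$, giving $\nu$ weight $\varepsilon$. The second moment changes by $O(\varepsilon)$. Restore it by mixing in, with weight $O(\varepsilon)$, one of two fixed smooth densities that are compactly supported in the open ball and have second moments on either side of $M$. The result lies in $\mathcal D$, has edge law $\varsigma$, and converges to the given element as $\varepsilon\to0$. Theorem 1.1 applies.

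**Assertion 2.** Irregular asymptotics of this type are known for the heat equation [8, 19], where they come from noncompactly supported data. We use a category argument. For fixed $\varsigma$ and a large integer $k$, consider
$$\{\mu_0\in\mathcal D:\ \mathcal W_2(\mu_t,\Pi_t[\varsigma])<1/k\ \text{ for some }t>k\}.$$
This set is open by Proposition 2.1 and dense by assertion 1. Intersect these sets over $k$ and over a countable dense set of $\varsigma$. Then (6.3) extends the conclusion to every $\varsigma$.

**Assertion 3.** To couple $\Pi_t[\varsigma]$ with $\Pi_t[\varsigma']$, leave the common part $(1-2p_t)\pi$ in place. Match the escaping part of each measure with the remaining part $p_t\pi$ of the other. The squared cost is $2m+o(1)$, so Theorem 1.1 gives the upper bound.

For a unit vector $\theta$ and $K>0$, the map with components $\phi_\pm(x)=(\pm x\cdot\theta-K)^+$ is 1-Lipschitz from $\mathbb R^d$ to $\mathbb R^2$. Let $c_K=\int\phi_+^2\,d\pi$. Applying Minkowski's inequality to each component gives
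$$\liminf_{t\to\infty}\mathcal W_2^2(\Pi_t[\delta_\theta],\Pi_t[\delta_{-\theta}])\ge2\big(\sqrt{m+c_K}-\sqrt{c_K}\big)^2.$$
The right side tends to $2m$ as $K\to\infty$. Pairs with opposite jets therefore have $\mathcal W_2^2(\mu_t,\nu_t)\to2m$, while pairs with the same edge law have $\mathcal W_2(\mu_t,\nu_t)\to0$. Both kinds of pairs are dense, by the construction in assertion 1.

It follows that, for each $k$, each of the two conditions
$$\exists\,t>k:\ \mathcal W_2(\mu_t,\nu_t)<1/k,\qquad\qquad\exists\,t>k:\ \mathcal W_2^2(\mu_t,\nu_t)>2m-1/k$$
defines an open dense subset of $\mathcal D\times\mathcal D$. Their intersection over $k$ is the required residual set. ∎

### Proof of Theorem 1.4

Note that $np_t$ is a constant multiple of $(n^{1-\alpha/2}/t)^{q}$.

Suppose first that $np_t\to0$, with $n$ either fixed or growing. Let $(X,X')$ be an optimal coupling of $\mu_t$ and $\mu_{\mathbf x}$. For the lower bound we may assume $\mathbb E|X-X'|^2\le m$. Then $\mathbb E|X'|^2\le C$, so $|X'|^2\le Cn$ almost surely. On the event $\mathcal S_t=\{|X|>r_t\ell_t\}$, (6.2) gives
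$$\mathbb E[|X'|^2;\mathcal S_t]\le Cnp_t'\to0,\qquad\mathbb E[|X|^2;\mathcal S_t]\to m.$$
Hence $\mathbb E|X-X'|^2\ge m-o(1)$, uniformly in $\mathbf x$.

For the upper bounds, recall that the error of the best $n$-point empirical approximation tends to zero uniformly on $\mathcal W_2$-compact sets. Indeed, it tends to zero pointwise and is 1-Lipschitz in the measure. Since $\mathcal W_2^2(\Pi_t[\varsigma_t],\pi)\le m+o(1)$, approximating $\pi$ gives $\limsup\Delta_n(t_n)\le m$ whenever $n,t_n\to\infty$.

Finally, suppose that $np_{t_n}\to\infty$. Along bounded subsequences of $t_n$, use the compactness of $\{\mu_t:t\le T\}$. If $t_n\to\infty$, use $\lfloor np_{t_n}\rfloor$ points for the escaping part of $\Pi_{t_n}[\varsigma_{t_n}]$ and the other points for $\pi$. The laws of $\chi\Theta$ form a compact set, $p_tL_t^2$ is constant, and $\lfloor np_{t_n}\rfloor/n\sim p_{t_n}$. So the squared cost tends to zero, and Theorem 1.1 gives $\Delta_n(t_n)\to0$. ∎

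## References

1. M. A. Aboubacrine Assadek, *A constrained Wasserstein gradient flow for mean-field Langevin dynamics*, arXiv:2610.06343.
2. L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.
3. J. M. Ball, J. Carr, O. Penrose, *The Becker–Döring cluster equations: basic properties and asymptotic behaviour of solutions*, Comm. Math. Phys. 104 (1986).
4. V. I. Bogachev, N. V. Krylov, M. Röckner, S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations*, AMS, 2015.
5. E. A. Carlen, W. Gangbo, *Constrained steepest descent in the 2-Wasserstein metric*, Ann. of Math. 157 (2003).
6. J. Carr, O. Penrose, *Asymptotic behaviour of solutions to a simplified Lifshitz–Slyozov equation*, Physica D 124 (1998).
7. P. Cattiaux, A. Guillin, L. Wu, *Some remarks on weighted logarithmic Sobolev inequality*, Indiana Univ. Math. J. 60 (2011).
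8. T. Cazenave, F. Dickstein, F. B. Weissler, *Universal solutions of the heat equation on $\mathbb R^N$*, Discrete Contin. Dyn. Syst. 9 (2003).
9. L.-P. Chaintron, D. Lacker, *Geodesic convexity and strengthened functional inequalities in submanifolds of Wasserstein space*, arXiv:2508.13698.
10. J. G. Conlon, M. Dabkowski, *On global asymptotic stability for the diffusive Carr–Penrose model*, arXiv:2202.13988.
11. J. G. Conlon, M. Dabkowski, J. Wu, *On large time behavior and selection principle for a diffusive Carr–Penrose model*, arXiv:1411.2007.
12. J. G. Conlon, A. Schlichting, *A non-local problem for the Fokker–Planck equation related to the Becker–Döring model*, arXiv:1711.00782.
13. A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
14. S. Eberle, B. Niethammer, A. Schlichting, *Gradient flow formulation and longtime behaviour of a constrained Fokker–Planck equation*, Nonlinear Anal. 158 (2017).
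15. L. Gross, *Logarithmic Sobolev inequalities*, Amer. J. Math. 97 (1975).
16. E. H. Lieb, M. Loss, *Analysis*, 2nd ed., AMS, 2001.
17. B. Meerson, *Fluctuations provide strong selection in Ostwald ripening*, arXiv:cond-mat/9804082.
18. D. Revuz, M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
19. J. L. Vázquez, E. Zuazua, *Complexity of large time behaviour of evolution equations with bounded data*, Chinese Ann. Math. Ser. B 23 (2002).
20. J. J. L. Velázquez, *The Becker–Döring equations and the Lifshitz–Slyozov theory of coarsening*, J. Stat. Phys. 92 (1998).
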